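\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sE}{\mathsf E}
\newcommand{\sB}{\mathsf B}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
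\newcommand{\barV}{\overline V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title[Global MFVI for every finite curvature defect]{Global Mean-Field Variational Inference in Polynomial Time for Every Finite Curvature Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean-field variational inference for a density proportional to
$e^{-V}$ on $\R^m$, where $V$ is $L$-smooth and has finite curvature defect:
\[
\ip{\nabla V(x)-\nabla V(y)}{x-y}\geq\alpha|x-y|^2-\beta .
\]
The objective may have a continuum of stationary points, and the known
guarantee for this class leaves a Wasserstein residual of order
$\sqrt{\beta/\alpha}$. We prove that a randomized algorithm finds a product
density whose relative entropy is within $\varepsilon$ of the global minimum
in $C(\beta,L/\alpha)(m/\varepsilon)^{c_0}$ operations. The exponent $c_0$ is
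absolute, and neither the defect nor the interaction is assumed small. We also
show that all stationary points are covered by a dimension-independent number
of Wasserstein balls of radius $\varepsilon$, and that such a cover is
computable in polynomial time. The proof rests on a structure theorem: after
averaging against a Gibbs product law, the defect is carried by a computable
subspace of bounded dimension. The constant we obtain is very large. An oracle
lower bound shows that it must be at least exponential in $\beta L/\alpha$.
\end{abstract}

\maketitle

\section{Introduction}

Given a probability density $p\propto e^{-V}$ on $\R^m$, mean-field
variational inference (MFVI) is the problem
\begin{equation}\label{eq:mfvi}
\cF_\star=\inf\{\cF(q):q=q^1\otimes\cdots\otimes q^m\},
\qquad \cF(q)=\KL(q\|p).
\end{equation}
For smooth and strongly convex $V$, several methods solve \eqref{eq:mfvi} at
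polynomial cost \cite{AL,DWZZ,JCP,LZ}. Without convexity, $\cF$ can have many
stationary laws. Each of them is fixed by coordinate ascent and by the
projected Wasserstein gradient flow \cite{L}, whether or not it is optimal.

Nguyen and Vu \cite{NV} proposed to replace strong convexity by the
conditions
\begin{equation}\label{eq:defect}
\|\nabla^2V\|_{\mathrm{op}}\leq L,
\qquad
\ip{\nabla V(x)-\nabla V(y)}{x-y}\geq\alpha|x-y|^2-\beta ,
\end{equation}
in which $\beta$ bounds what they call the curvature defect. This class
contains the smooth Lipschitz perturbations of smooth strongly convex
potentials. In particular, it contains every mixture of unit-covariance
Gaussians with centers in a fixed ball, whatever the number of components.
They showed that the particle algorithm PAVI of Du et al.\ \cite{DWZZ} comes
within Wasserstein distance $O(\sqrt{\beta/\alpha})$ of a minimizer
\cite[Corollary~7.3]{NV}. However, the proof of their Corollary~4.4 places
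\emph{all} stationary laws within $\sqrt{\beta/\alpha}$ of one another, so
this estimate cannot distinguish a global minimizer from a saddle.

This leaves the question of whether \eqref{eq:mfvi} can be solved efficiently
under \eqref{eq:defect}. The two nearest analogies suggest opposite answers.
For potentials that are strongly convex outside a ball, Ma et al.\ \cite{Ma}
proved that sampling from $p$ has polynomial cost in $m$, while minimizing $V$
has exponential cost. We show that MFVI has polynomial cost on the whole class
\eqref{eq:defect}. Theorem~\ref{thm:main} gives an algorithm that uses only
evaluations of $V$ and $\nabla V$ and returns, with probability at least
$9/10$, a product density $\widehat q$ such that
\begin{equation}\label{eq:intro}
\cF(\widehat q)\leq\cF_\star+\varepsilon
\qquad\text{at cost}\qquad
C(\beta,L/\alpha)\,(m/\varepsilon)^{c_0}.
\end{equation}
Here $c_0$ is an absolute constant, the infimum is over all product laws, and
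$\varepsilon$ is the total error rather than the error per coordinate. Thus
global MFVI is fixed-parameter tractable in the defect and the condition
number.

Two further results complete the picture. Theorem~\ref{thm:list} computes a
list of $(2/\varepsilon)^{C}$ product laws that approximates every stationary
law, with $C$ independent of $m$. Proposition~\ref{prop:lower} shows that
$\exp(c\beta L/\alpha)$ oracle calls can be necessary, so the prefactor in
\eqref{eq:intro} cannot be polynomial in either parameter.

The proof has three parts. First, a reflection of Gaussian noise turns
\eqref{eq:defect} into a bound on the \emph{trace} of the negative part of a
smoothed Hessian. A short Hamiltonian trajectory transfers this bound to
Gibbs product laws, which need not be Gaussian convolutions. The outcome is a
subspace of quantile perturbations, of bounded dimension, off which the defect
is arbitrarily small. Second, we guess the coordinates of a stationary law in
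this subspace and add to PAVI a rank-dependent force that holds them in place.
With probability bounded below independently of $m$, this halves the distance
to any prescribed stationary law. Third, near a minimizer the Gibbs update is
holomorphic with dimension-free bounds, although $V$ is only $C^2$. The
problem then reduces to minimizing an analytic function of boundedly many
variables, which is why $c_0$ does not depend on the parameters.

Earlier convergence results beyond log-concavity give stationarity of limit
points \cite{L}, or contraction under a weak-correlation or local condition
\cite{BPY,CCP}. For general Ising models and Markov random fields, Jain,
Koehler, and Mossel \cite{JKM} approximate the mean-field optimum with an
additive error that grows with the size of the model. Exhaustive search over a
few nonconvex directions is a known device. It appears in indefinite quadratic
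programming \cite{Va} and in the sampling algorithm of Koehler, Lee, and
Risteski \cite{KLR}; see also \cite{Mo} for mean-field energies whose
nonconvex part depends on a given feature map. In those works the directions
are part of the input or are eigenvectors of a given matrix. Condition
\eqref{eq:defect} contains no rank hypothesis, and here the directions must be
shown to exist and then found. To our knowledge, \eqref{eq:intro} is the first
polynomial-time global guarantee for this class.

Several tools are borrowed. The comparison with a rowwise matched stationary
array is adapted from \cite{DWZZ,NV}. The measure-preserving flow is that of
hybrid Monte Carlo \cite{DKPR}. The local analysis is a Lyapunov--Schmidt
reduction. It uses the standard random-subset decoupling
\cite[Section~6.1]{Ve} and an application of the Poincar\'e inequality to
exponentials in the spirit of \cite{BL}. The lower bound is a hidden-bump
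construction of the type used in \cite{NY,Ma}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:rank} proves
the structure theorem. Section~\ref{sec:pavi} analyzes the steered particle
algorithm, and Section~\ref{sec:local} carries out the analytic reduction.
Section~\ref{sec:main} proves the main theorems, Section~\ref{sec:lower} gives
the lower bounds, and Section~\ref{sec:discussion} discusses limitations.
Routine Monte Carlo estimates are in Appendix~\ref{app}.

\section{MFVI, curvature defects, and Gibbs updates}\label{sec:setting}

The following is our only hypothesis.

\begin{assumption}\label{ass}
The potential $V\in C^2(\R^m)$ satisfies \eqref{eq:defect} for all
$x,y\in\R^m$, with known constants $\alpha,L>0$ and $\beta\geq0$.
\end{assumption}

Rescaling $x$ replaces $(\alpha,\beta,L)$ by $(1,\beta,L/\alpha)$ and preserves
relative entropy. We therefore take $\alpha=1$, which forces $L\geq1$. If
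$x^\circ$ minimizes $V$, then $|x^\circ|\leq|\nabla V(0)|+\sqrt\beta$, and
gradient descent with step $h=L^{-2}$ satisfies
$|x_{n+1}-x^\circ|^2\leq(1-h)|x_n-x^\circ|^2+2h\beta$. After logarithmically
many steps and a translation, we may thus assume
$|\nabla V(0)|\leq L\sqrt{2\beta+1}$.

The letters $c,C$ and the relation $\asymp$ refer to positive constants that
depend only on $(\beta,L)$. A cost is \emph{polynomial in $t$} if it is at most
$Ct^{c_0}$ with $c_0$ absolute. We count real arithmetic operations,
comparisons, elementary functions, uniform and Gaussian draws, and evaluations
of $V$ and $\nabla V$. Diagonalizing a symmetric matrix is taken to have
polynomial cost.

Let $z[i\leftarrow x]$ be the vector $z$ with its $i$-th entry replaced by $x$.
For a product law $\nu$ with finite second moment, put
\[
\barV_i(x,\nu)=\int V(z[i\leftarrow x])\,\nu(\dd z).
\]

\begin{definition}
Let $\cC$ be the set of $f\in C^2(\R)$ with $|f''|\leq L$ and
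$(f'(x)-f'(y))(x-y)\geq|x-y|^2-\beta$. A product law $\mu$ is
\emph{admissible} if $\mu^i\propto e^{-f_i}$ with $f_i\in\cC$ for every $i$. A
product law $q^\star$ with finite second moment is \emph{stationary} if
$q^{\star,i}\propto e^{-f_i^\star}$, where $f_i^\star=\barV_i(\cdot,q^\star)$.
\end{definition}

Every $\barV_i(\cdot,\nu)$ lies in $\cC$, so stationary laws are admissible.
Problem \eqref{eq:mfvi} has a minimizer, and every minimizer is stationary
\cite[Theorem~3.3, Lemma~3.4, Proposition~3.6]{NV}. For $X\sim q^\star$
stationary, integration by parts gives
$m=\E\ip{\nabla V(X)}{X}\geq\E|X|^2-\beta-|\nabla V(0)|\,\E|X|$. Hence
\begin{equation}\label{eq:moment}
\textstyle\int|x|^2\dd q^\star\leq Cm.
\end{equation}

Admissible marginals are uniformly comparable with the standard Gaussian law
$\gamma$ on $\R$.

\begin{lemma}\label{lem:1d}
Let $\mu\propto e^{-f}$ with $f\in\cC$, let $a$ minimize $f$, and write
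$\langle x\rangle=1+|x-a|$. Then
\begin{equation}\label{eq:growth}
\tfrac14|x-a|^2-C\leq f(x)-f(a)\leq\tfrac L2|x-a|^2 .
\end{equation}
The increasing map $T$ from $\gamma$ to $\mu$ satisfies
$\ell^{-1}\leq T'\leq\ell$ for some $\ell=\ell(\beta,L)$. Moreover,
\begin{equation}\label{eq:weighted}
\Var_\mu(g)\leq C\int\frac{|g'|^2}{\langle x\rangle^2}\dd\mu,
\qquad
\int\langle x\rangle^2g^2\dd\mu\leq C\int(g^2+g'^2)\dd\mu .
\end{equation}
\end{lemma}

\begin{proof}
Take $a=0$ and $R=1+\sqrt{2\beta}$. Then $|f'(x)|\leq L|x|$ everywhere, and
$f'(x)\geq x-\beta/x\geq x/2$ for $x\geq R$, with the symmetric bound on the
left. This gives \eqref{eq:growth}. Normalize $\int e^{-f}=1$, so that
$|f(0)|\leq C$. For $x\geq R$ we have $f(x+t)\geq f(x)+xt/2$ when $t\geq0$,
and $f(x+t)\leq f(x)+2L$ when $0\leq t\leq1/x$. Hence
$\mu[x,\infty)\asymp e^{-f(x)}/x$. Let $s(x)$ be the smaller of the two tails
of $\mu$ at $x$. On $[-R,R]$ both $s$ and $e^{-f}$ are comparable to one, so on
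all of $\R$,
\[
e^{-f(x)}\asymp\langle x\rangle s(x)\asymp s(x)\sqrt{\log(1/s(x))}.
\]
The same holds for $\gamma$. Since $T'$ is the ratio of the two densities at
points with equal tails, $T'\asymp1$.

The density $\frac12e^{-|t|}$ equals its own smaller tail. The increasing map
from this law to $\mu$ therefore has derivative $\asymp1/\langle x\rangle$ at
the preimage of $x$. Transporting the Poincar\'e inequality of this law gives
the first bound in \eqref{eq:weighted}. Gaussian integration by parts gives
$\int z^2g^2\dd\gamma\leq\int(2g^2+4g'^2)\dd\gamma$, and transporting this by
$T$ gives the second.
\end{proof}

An admissible $\mu$ is thus an $\ell$-Lipschitz image of $\gamma^{\otimes m}$.
The Poincar\'e, log-Sobolev, and Talagrand inequalities \cite{BGL} yield
\begin{equation}\label{eq:fi}
\Var_\mu(g)\leq\ell^2\int|\nabla g|^2\dd\mu,
\qquad
\cW^2(\nu,\mu)\leq\ell^4\int\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}\Big|^2\dd\nu .
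\end{equation}

We represent product laws in the Hilbert space $\cH=L^2(\gamma)^m$. For
$T\in\cH$, write $T(z)=(T_i(z_i))_{i\leq m}$, and let
$Z\sim\gamma^{\otimes m}$. Derivatives and compositions of tuples are taken
componentwise. If $T_\nu$ is the tuple of nondecreasing maps from $\gamma$ to
the marginals of a product law $\nu$, then
$\cW(\nu,\nu')=\|T_\nu-T_{\nu'}\|$. Define $\cG:\cH\to\cH$ by
\[
\ip{\cG(T)}{u}=\E\ip{\nabla V(T(Z))}{u(Z)}.
\]
Then $\cG(T_\nu)_i=\barV_i'(T_{\nu,i},\nu)$, the map $\cG$ is $L$-Lipschitz,
and
\begin{equation}\label{eq:Gdefect}
\ip{\cG(T)-\cG(\widetilde T)}{T-\widetilde T}\geq\|T-\widetilde T\|^2-\beta .
\end{equation}

Divide $\R$ into $J$ intervals of $\gamma$-mass $1/J$. Let $\cH_J\subset\cH$
consist of the tuples that are constant on these intervals, and let $\Pi_J$ be
the orthogonal projection onto $\cH_J$. We have
\begin{equation}\label{eq:bins}
\sup|u_i|^2\leq J\|u_i\|^2\quad(u\in\cH_J),
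\qquad
\|u-\Pi_Ju\|\leq\delta_J\|u'\|\quad(u\in\cH),
\end{equation}
for a universal sequence $\delta_J\to0$. The second bound holds because the
centered functions with $\|g'\|_{L^2(\gamma)}\leq1$ form a compact subset of
$L^2(\gamma)$, as their Hermite expansions show.

For an array $X\in\R^{m\times N}$, let $q_X$ be the product of the empirical
laws of its rows. We identify arrays with elements of $\cH_N$, so that
$X=T_{q_X}$ when the rows are sorted. If $\widehat T$ is the rowwise sorted
array of $N$ independent samples from an admissible $\mu$, then
\begin{equation}\label{eq:FG}
\E\|\widehat T-T_\mu\|^2\leq CmN^{-1/2}.
\end{equation}
Indeed, by \cite[Theorem~1]{FG} each row contributes at most a universal
multiple of $N^{-1/2}(\int|x-a_i|^6\dd\mu^i)^{1/3}$, where $a_i$ minimizes
$f_i$.

A \emph{Gibbs update} of a product law $\nu$ draws independent samples
$z^1,\dots,z^B\sim\nu$ and returns the admissible law $\mu$ with potentials
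\begin{equation}\label{eq:gibbs}
f_i(x)=\frac1B\sum_{b=1}^BV(z^b[i\leftarrow x]).
\end{equation}
It is stored through its batch and can be sampled exactly
(Lemma~\ref{lem:sample}). For a tuple $\psi$ of locally Lipschitz functions,
set
\[
\|\psi\|_\mu=\Big(\sum_i\int|\psi_i'|^2\dd\mu^i\Big)^{1/2}
+\max_i\operatorname*{ess\,sup}_x\frac{|\psi_i'(x)|}{1+|x-a_i|}.
\]
Put $r_0=200\sqrt{1+\beta}$, and write $T^\star=T_{q^\star}$. One Gibbs update
converts Wasserstein accuracy into accuracy in stronger norms.

\begin{lemma}\label{lem:gibbs}
There is $C_1=C_1(\beta,L)$ with the following property. If $q^\star$ is
stationary and $\cW(\nu,q^\star)\leq r\leq r_0$, then a Gibbs update of $\nu$
with $B$ polynomial in $m/r$ satisfies, with probability at least $3/4$,
\[
\|T_\mu-T^\star\|+\|(T_\mu-T^\star)'\|+\|f-f^\star\|_\mu\leq C_1r .
\]
\end{lemma}

\begin{proof}
Let $v_i=\barV_i(\cdot,\nu)$. Then $|(v_i-f_i^\star)'|\leq Lr$ pointwise, and
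\[
\|(v-f^\star)'\circ T^\star\|
\leq\|v'\circ T^\star-v'\circ T_\nu\|+\|\cG(T_\nu)-\cG(T^\star)\|\leq2Lr .
\]
Apply Lemma~\ref{lem:batch} with $\eta=\min\{1/4,r/\sqrt m\}$, centered at
minimizers $a_i^\star$ of $f_i^\star$. With probability at least $3/4$,
\[
\|(f-f^\star)'\circ T^\star\|\leq Cr,
\qquad
|(f_i-f_i^\star)'(x)|\leq Cr(1+|x-a_i^\star|).
\]
By the first bound and \eqref{eq:fi}, $w=T^\star-T_\mu$ satisfies
$\|w\|\leq Cr$. With \eqref{eq:growth} this gives $|a_i-a_i^\star|\leq C$.
Since $(f_i-f_i^\star)'$ is $2L$-Lipschitz, we obtain
$\|f-f^\star\|_\mu\leq Cr$. Finally, integration by parts gives
$\ip{f'\circ T_\mu}{w}=\sum_i\int w_i'/T_{\mu,i}'\dd\gamma$, and likewise for
$q^\star$. Subtracting the two identities,
\[
\ell^{-2}\|w'\|^2\leq\sum_i\int\frac{(w_i')^2}{T_{\mu,i}'\,(T_i^\star)'}\dd\gamma
=\ip{f'\circ T_\mu-(f^\star)'\circ T^\star}{w}\leq Cr^2 .\qedhere
\]
\end{proof}

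\section{Finite-rank structure of the curvature defect}\label{sec:rank}

At a single point, $\nabla^2V$ may be negative in all $m$ directions. After
Gaussian averaging, the defect bounds the total missing curvature. For a
symmetric matrix, $[\,\cdot\,]_+$ denotes the positive part.

\begin{lemma}\label{lem:trace}
Let $G:\R^m\to\R^m$ be $C^1$ and $2L$-Lipschitz, with
\begin{equation}\label{eq:field}
\ip{G(v)-G(v')}{v-v'}\geq\tfrac34|v-v'|^2-\beta .
\end{equation}
Let $\zeta,\xi\sim\mathcal N(0,s^2I_m)$ be independent, let $H(y)$ be the
symmetric part of $\E\,DG(y+\xi)$, and put $M(y)=[\frac34I_m-H(y)]_+$. Then
\begin{equation}\label{eq:trace}
\tr M(y)\leq\frac{\beta}{4s^2},\qquad y\in\R^m.
\end{equation}
If $|y|,|y'|\leq\varrho$ and $d=y-y'$, then
\begin{equation}\label{eq:shift}
\E\ip{G(y+\zeta+\xi)-G(y'+\zeta+\xi)}{d}
\geq\tfrac12|d|^2-3Le^{\varrho^2/s^2}\,\E\ip{d}{M(\zeta)d}.
\end{equation}
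\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto the range of $M(y)$. The reflected
vector $\xi'=\xi-2Q\xi$ has the law of $\xi$, and $Q\xi'=-Q\xi$. Gaussian
integration by parts and \eqref{eq:field} give
\[
4s^2\tr(QH(y))=4\,\E\ip{G(y+\xi)}{Q\xi}
=\E\ip{G(y+\xi)-G(y+\xi')}{\xi-\xi'}\geq3s^2\tr Q-\beta .
\]
This is \eqref{eq:trace}.

Put $y_t=y'+td$ and $g(y)=\ip{d}{M(y)d}$, so that $0\leq g\leq3L|d|^2$. The
left side of \eqref{eq:shift} equals
\[
\int_0^1\E\ip{d}{H(y_t+\zeta)d}\dd t\geq\tfrac34|d|^2-\int_0^1\E g(y_t+\zeta)\dd t .
\]
The likelihood ratio of $y_t+\zeta$ with respect to $\zeta$ has second moment
$e^{|y_t|^2/s^2}$. By the Cauchy--Schwarz and Young inequalities,
\[
\E g(y_t+\zeta)\leq\big(3Le^{\varrho^2/s^2}|d|^2\,\E g(\zeta)\big)^{1/2}
\leq\tfrac14|d|^2+3Le^{\varrho^2/s^2}\E g(\zeta).\qedhere
\]
\end{proof}

The single matrix $\E M(\zeta)$ thus accounts for the nonconvexity on a whole
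ball of shifts. We now extend this from translations of a Gaussian to quantile
perturbations of an admissible law.

\begin{theorem}\label{thm:rank}
For $\delta,R>0$ and $J\geq1$ there is $k=k(\beta,L,\delta,R,J)$ with the
following property. For every $m$ and every admissible $\mu$, there is a
subspace $S\subset\cH_J$ with $\dim S\leq k$ such that
\begin{equation}\label{eq:rank}
\ip{\cG(T_\mu+u)-\cG(T_\mu+w)}{u-w}
\geq\tfrac14\|u-w\|^2-\delta(\|u\|+\|w\|)^2
\end{equation}
whenever $u,w\in\cH_J$, $\|u\|,\|w\|\leq R$, and $u-w\perp S$. If $\mu$ is
given by \eqref{eq:gibbs} and $\|T_\mu\|^2\leq Cm$, such a subspace can be
computed with probability at least $3/4$, at a cost that is polynomial in $m$
for fixed $\delta,R,J$.
\end{theorem}

\begin{proof}
\emph{Step 1: a Gaussian variable that moves $\mu$.}
Let $\sigma>0$ be small, with $\tau:=L\sigma^2\leq1/(16L)$. Let
$\Theta_x(v)=y(1)$, where
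\[
\ddot y_i=-\sigma^2f_i'(y_i),\qquad y(0)=x,\quad\dot y(0)=v .
\]
This Hamiltonian flow acts coordinatewise and preserves
$\mu\otimes\mathcal N(0,\sigma^2I_m)$. Its variational equation has
coefficient bounded by $\tau$, so
\[
|\partial_{v_i}y_i(1)-1|\leq\frac{\sinh\sqrt\tau}{\sqrt\tau}-1\leq\tau,
\qquad|\partial_{x_i}y_i(1)|\leq\cosh\sqrt\tau\leq2 .
\]
In particular,
\begin{equation}\label{eq:flow}
|\Theta_x(v)-\Theta_x(v')-(v-v')|\leq\tau|v-v'| .
\end{equation}
Hence $G_x=\nabla V\circ\Theta_x$ is $2L$-Lipschitz, and
\[
\ip{G_x(v)-G_x(v')}{v-v'}\geq\big((1-\tau)^2-2L\tau\big)|v-v'|^2-\beta ,
\]
which implies \eqref{eq:field}. Let $H_x$ and $M_x$ be the matrices of
Lemma~\ref{lem:trace} for $G_x$, with $s^2=\sigma^2/2$.

\emph{Step 2: freezing the perturbation.}
Let $X=T_\mu(Z)$, let $v=\zeta+\xi$ be independent of $X$, and put
$X'=\Theta_X(v)$. Then $X'\sim\mu$. Also $\E|X_i'-X_i|^2\leq\sigma^2$, because
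the velocity has the same law at all times. For $u\in\cH_J$, write
$u[x]=u(T_\mu^{-1}x)$. The density of $\mu^i$ is at most $\ell$, so one of the
$J-1$ jump points separates $X_i$ from $X_i'$ with probability at most
$\sigma+2J\ell\sqrt\sigma$. By \eqref{eq:bins},
\[
\|u[X']-u[X]\|_{L^2}\leq\omega\|u\|,
\qquad\omega^2=4J(\sigma+2J\ell\sqrt\sigma).
\]
Together with \eqref{eq:flow}, this gives
\[
\|X'+u[X']-\Theta_X(v+u[X])\|_{L^2}\leq(\tau+\omega)\|u\| .
\]
Let $d=u-w$. The left side of \eqref{eq:rank} equals
$\E\ip{\nabla V(X'+u[X'])-\nabla V(X'+w[X'])}{d[X']}$. By the last two
displays, it differs from
\begin{equation}\label{eq:frozen}
\E\ip{G_X(v+u[X])-G_X(v+w[X])}{d[X]}
\end{equation}
by at most $L(\tau+2\omega)(\|u\|+\|w\|)^2$. Fix $\sigma$ so that
$L(\tau+2\omega)\leq\delta$.

\emph{Step 3: spectral truncation.}
Given $X$, the shifts in \eqref{eq:frozen} are fixed vectors of length at most
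$\sqrt JR$. By \eqref{eq:shift}, the quantity \eqref{eq:frozen} is at least
$\frac12\|d\|^2-K_0\ip{d}{Ad}$, where $K_0=3Le^{JR^2/s^2}$ and $A$ is the
positive semidefinite operator on $\cH_J$ defined by
\begin{equation}\label{eq:A}
\ip{d}{Ad}=\E\ip{d(Z)}{M_X(\zeta)\,d(Z)} .
\end{equation}
In the orthonormal basis of normalized indicator functions,
\[
\tr A=J\,\E\tr M_X(\zeta)\leq\frac{J\beta}{4s^2}.
\]
Let $\widehat A$ be any symmetric operator with
$\|\widehat A-A\|_{\mathrm{op}}\leq1/(16K_0)$. Let $S$ be spanned by its
eigenvectors with eigenvalue above $1/(8K_0)$. The quadratic form of $A$ is at
least $\|d\|^2/(16K_0)$ on $S$, so $\dim S\leq4K_0J\beta/s^2$. It is at most
$3\|d\|^2/(16K_0)$ on $S^\perp$, which gives \eqref{eq:rank}.
Lemma~\ref{lem:matrix} computes $\widehat A$.
\end{proof}

\section{Steered PAVI and the halving estimate}\label{sec:pavi}

Given $S\subset\cH_J$, let $P_S$ be the orthogonal projection onto $S$, and put
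\[
P=P_S+(I-\Pi_J).
\]
This is the projection onto the directions not covered by \eqref{eq:rank}. It
preserves $\cH_N$ when $J$ divides $N$. Algorithm~\ref{alg} pulls these
directions toward an anchor $\overline T$. Its mean drift is $-\cK$, where
\[
\cK(T)=\cG(T)+\lambda P(T-\overline T).
\]
For $\lambda=0$ it is finite-batch PAVI, up to relabeling.

\begin{algorithm}[ht]
\caption{Steered PAVI}\label{alg}
\begin{algorithmic}[1]
\Require Projection $P$, anchor $\overline T\in\cH_N$, strength
$\lambda\in[0,10L^2]$, step $h$, batch size $B$, horizon $n_1$.
\State $X_0\gets0\in\R^{m\times N}$.
\For{$n=0,\dots,n_1-1$}
\State Sample $z^1,\dots,z^B$ from $q_{X_n}$, and a standard Gaussian array
$\xi_n$, all independently.
\State $g_n^{i,j}\gets B^{-1}\sum_b\partial_iV(z^b[i\leftarrow X_n^{i,j}])$
for all $i,j$.
\State $X_{n+1}\gets X_n-hg_n-h\lambda P(X_n-\overline T)+\sqrt{2h}\,\xi_n$,
with each row then sorted.
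\EndFor
\State \Return $q_{X_{n_1}}$.
\end{algorithmic}
\end{algorithm}

The residual of the algorithm is governed by the defect of $\cK$ at a single
point.

\begin{lemma}\label{lem:pavi}
Let $q^\star$ be stationary and $0<\beta_1\leq1+\beta$. Suppose that, for all
$d\in\cH$,
\begin{equation}\label{eq:onepoint}
\ip{\cK(T^\star+d)-\cK(T^\star)}{d}\geq\tfrac1{16}\|d\|^2-\beta_1,
\qquad
\|\cK(T^\star)-\cG(T^\star)\|^2\leq\beta_1 .
\end{equation}
With $N,B,h^{-1},n_1$ polynomial in $m/\beta_1$ and independent of $q^\star$,
the output of Algorithm~\ref{alg} is within $\cW$-distance $200\sqrt{\beta_1}$
of $q^\star$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $Y_0$ be a sorted array of $N$ independent samples from $q^\star$. During
step $n$, let entry $(i,j)$ of $Y_n$ follow the Langevin diffusion with
potential $f_i^\star$, driven by a Brownian motion with increment
$\sqrt h\,\xi_n^{i,j}$. Call this array $Y_{n,t}$ for $0\leq t\leq h$, and
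sort $Y_{n,h}$ to obtain $Y_{n+1}$. The Brownian motions are independent of
one another and of the past. Hence every $Y_n$ has the law of $Y_0$, and
$\E\|Y_{n,t}-Y_n\|^2\leq Cmh$ for $h\leq1$.

Put $D_n=X_n-Y_n$. Sorting two arrays does not increase their distance, and
the noises cancel. Therefore
\[
\|D_{n+1}\|\leq\big\|D_n-h[\cK(T^\star+D_n)-\cK(T^\star)]+he_n\big\|,
\]
where, using $\cG(T^\star)=(f^\star)'\circ T^\star$,
\begin{align*}
e_n={}&[\cK(T^\star+D_n)-\cK(X_n)]+[\cG(T^\star)-\cK(T^\star)]+[\cG(X_n)-g_n]\\
&+\frac1h\int_0^h\big[(f^\star)'\circ Y_{n,t}-(f^\star)'\circ T^\star\big]\dd t .
\end{align*}
The map $\cK$ is $11L^2$-Lipschitz, and $T^\star+D_n-X_n=T^\star-Y_n$. The
third term has conditional mean square at most
$B^{-1}\int|\nabla V|^2\dd q_{X_n}\leq C(1+\|X_n\|^2)/B$. By
\eqref{eq:moment} and \eqref{eq:FG},
\[
\E\|e_n\|^2\leq4\beta_1+C\Big(\frac m{\sqrt N}+mh+\frac{m+\E\|D_n\|^2}{B}\Big).
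\]
If $(11L^2)^2h\leq1/32$, then \eqref{eq:onepoint} and Young's inequality give
\[
\E\|D_{n+1}\|^2\leq\Big(1+\frac h{32}\Big)
\Big[\Big(1-\frac{3h}{32}\Big)\E\|D_n\|^2+2h\beta_1\Big]+33h\,\E\|e_n\|^2 .
\]
For suitable polynomial $N,B,h^{-1}$, the right side is at most
$(1-h/32)\E\|D_n\|^2+136h\beta_1$. Since $\E\|D_0\|^2\leq Cm$, a polynomial
horizon gives $\E\|D_{n_1}\|^2\leq4400\beta_1$. With \eqref{eq:FG}, we obtain
$\E\|X_{n_1}-T^\star\|^2\leq10^4\beta_1$, and Markov's inequality concludes the
proof.
\end{proof}

By \eqref{eq:Gdefect}, the lemma applies with $\lambda=0$ and
$\beta_1=1+\beta$. This gives accuracy $r_0$, which is the form of the bound
in \cite{NV} that we need. Steering improves it by a factor of two at every
scale.

\begin{proposition}\label{prop:half}
There are $p_0=p_0(\beta,L)>0$ and a randomized procedure with the following
property. Given a product empirical law $\nu$ and $r\leq r_0$, it returns a
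product empirical law $\nu^+$ at cost polynomial in $m/r$. For every
stationary $q^\star$ with $\cW(\nu,q^\star)\leq r$,
\[
\mathbb P\big(\cW(\nu^+,q^\star)\leq r/2\big)\geq p_0 .
\]
\end{proposition}

\begin{proof}
Put $r_1=C_1r$ and $\beta_1=(r/400)^2$. Choose $\delta\leq1/48$, depending only
on $(\beta,L)$, such that
\[
9L^2\delta r_1^2\leq\beta_1,\qquad(30L^2\delta r_1)^2\leq\beta_1 .
\]
Choose $J$ with $\delta_J\leq\delta$, and put $R=C_1r_0+\sqrt{2\beta}$. The
procedure computes a Gibbs update $\mu$ of $\nu$, the subspace $S$ of
Theorem~\ref{thm:rank}, and a sorted sample $\widehat T$ from $\mu$. It draws
$y$ uniformly from the ball of radius $2r_1$ in $S$. It then runs
Algorithm~\ref{alg} with $\lambda=10L^2$ and $\overline T=\widehat T+y$, taking
$N$ to be a multiple of $J$ and of the sample size.

With probability at least $(3/4)^3(\delta/2)^k$, the conclusions of
Lemma~\ref{lem:gibbs} and Theorem~\ref{thm:rank} hold, together with
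\[
\|\widehat T-T_\mu\|\leq\delta r_1,\qquad
\|y-P_S(T^\star-T_\mu)\|\leq\delta r_1 .
\]
By Lemma~\ref{lem:pavi}, it suffices to verify \eqref{eq:onepoint} on this
event. Write $T^\star=T_\mu+w+e$ with $w=\Pi_J(T^\star-T_\mu)$. Then
$\|w\|\leq r_1$, and $\|e\|\leq\delta r_1$ by \eqref{eq:bins}. Hence
$\|P(T^\star-\overline T)\|\leq3\delta r_1$, which gives the second condition.

If $\|d\|^2\geq2\beta$, the first condition follows from \eqref{eq:Gdefect}.
Otherwise put $d_0=d-Pd$, $t_0=\|d_0\|$, and $t_1=\|Pd\|$. We may apply
\eqref{eq:rank} to $u=w+d_0$ and $w$. The points $T^\star+d$ and $T^\star$
differ from $T_\mu+u$ and $T_\mu+w$ by $e+Pd$ and $e$, respectively. Thus
\begin{align*}
\ip{\cG(T^\star+d)-\cG(T^\star)}{d_0}
&\geq\tfrac14t_0^2-\delta(2r_1+t_0)^2-L(2\delta r_1+t_1)t_0,\\
\ip{\cG(T^\star+d)-\cG(T^\star)}{Pd}&\geq-L(t_0+t_1)t_1 .
\end{align*}
Add these to $\lambda t_1^2$, and use $2Lt_0t_1\leq t_0^2/8+8L^2t_1^2$ and
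$2Lr_1t_0\leq t_0^2+L^2r_1^2$. This gives
\[
\ip{\cK(T^\star+d)-\cK(T^\star)}{d}
\geq(\tfrac18-3\delta)t_0^2+L^2t_1^2-9L^2\delta r_1^2
\geq\tfrac1{16}\|d\|^2-\beta_1 .\qedhere
\]
\end{proof}

\section{Analytic reduction near a minimizer}\label{sec:local}

Iterating Proposition~\ref{prop:half} reaches accuracy $\varepsilon$ with
probability $(\varepsilon/2)^C$. To obtain an absolute exponent, we stop at a
small constant accuracy and finish by a local method.

Fix an admissible $\mu$ with potentials $f$. Let $\cY$ be the complex Hilbert
space of tuples $\rho$ with $\rho_i\in L^2(\mu^i)$ of mean zero. Let $\cX$ be
the complex Banach space of tuples $\psi$ with $\|\psi\|_\mu<\infty$, modulo
additive constants. Taking centered representatives embeds $\cX$ in $\cY$ with
norm at most $\ell$. Define
\[
\sE(\psi)_i=\frac{e^{\psi_i}}{\int e^{\psi_i}\dd\mu^i}-1,
\qquad
\sB(\rho)_i(x)=\int V(z[i\leftarrow x])
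\Big(\prod_{j\neq i}(1+\rho_j(z_j))-1\Big)\mu(\dd z),
\]
and put $\chi_i=f_i-\barV_i(\cdot,\mu)$. When
$q_\rho=\bigotimes_i(1+\rho_i)\mu^i$ is a probability law,
\begin{equation}\label{eq:Bmeaning}
f_i-\barV_i(\cdot,q_\rho)=\chi_i-\sB(\rho)_i .
\end{equation}

\subsection{Holomorphy of the Gibbs update}

Both maps are bounded on balls whose radii do not depend on $m$.

\begin{lemma}\label{lem:holo}
The map $\sE:\cX\to\cY$ is holomorphic for $\|\psi\|_\mu<c$, and there
$\|\sE(\psi)\|\leq C\|\psi\|_\mu$. Its derivative at zero is the embedding. The
map $\sB:\cY\to\cX$ is polynomial, and $\|\sB(\rho)\|_\mu\leq C\|\rho\|$ for
$\|\rho\|\leq1$.
\end{lemma}

\begin{proof}
A centered representative satisfies
$|\psi_i(x)|\leq C\|\psi\|_\mu(1+|x-a_i|)^2$. By \eqref{eq:growth}, on a small
ball the map $\psi\mapsto e^{\psi_i}\in L^2(\mu^i)$ is holomorphic and
$|\int e^{\psi_i}\dd\mu^i-1|\leq1/2$. For $\rho=\sE(\psi)$ we have
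$\rho_i'=\psi_i'(1+\rho_i)$, so \eqref{eq:weighted} gives
\[
\int|\rho_i|^2\dd\mu^i\leq C\int|\psi_i'|^2\dd\mu^i
+C\|\psi\|_\mu^2\int|\rho_i|^2\dd\mu^i .
\]
Absorbing the last term and summing over $i$ proves the bound on $\sE$.

Now let $\|\rho\|\leq1$ and $X\sim\mu$. The weight in the definition of
$\sB(\rho)_i$ is centered, with mean square at most $e-1$. By \eqref{eq:fi},
$\partial_iV(X[i\leftarrow x])$ has variance at most $\ell^2L^2$. Hence
$|\sB(\rho)_i'|\leq2\ell L$.

For the $L^2$ part of the norm, let $I$ be a uniformly random subset of
$\{1,\dots,m\}$, and put $W_I=\prod_{j\notin I}(1+2\rho_j(X_j))-1$. Averaging
$2\cdot\mathbf 1_{\{i\in I\}}W_I$ over $I$ gives
$\prod_{j\neq i}(1+\rho_j(X_j))-1$. Thus, for $u_i\in L^2(\mu^i)$,
\[
\sum_i\int u_i\,\sB(\rho)_i'\dd\mu^i
=2\,\E\Big[W_I\sum_{i\in I}u_i(X_i)\partial_iV(X)\Big].
\]
Condition on $I$ and $(X_i)_{i\in I}$. Then $W_I$ is centered with mean square
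at most $e^4$. The inner sum is Lipschitz in the remaining variables, with
constant $L(\sum_{i\in I}|u_i(X_i)|^2)^{1/2}$. By \eqref{eq:fi}, the right side
has modulus at most $2e^2\ell L\|u\|$. So $\sB$ is bounded by $C$ on the unit
ball. Since $\sB(0)=0$, the Schwarz lemma gives the claim.
\end{proof}

\subsection{Coercivity modulo finitely many statistics}

The operator $K=D\sB(0)$ is self-adjoint on $\cY$, with norm at most $C$. For
real $\rho$ and $X\sim\mu$,
\[
\ip{\rho}{K\rho}=\sum_{i\neq j}\E[V(X)\rho_i(X_i)\rho_j(X_j)].
\]
Theorem~\ref{thm:rank} implies that $I+K$ becomes positive after a correction
of bounded rank.

\begin{lemma}\label{lem:coercive}
Let $\mu$ be given by \eqref{eq:gibbs}, with $\|T_\mu\|^2\leq Cm$ and with
$\|\chi\|_\mu$ below a small constant. With probability at least $1/2$, and at
cost polynomial in $m$, one can compute real piecewise linear
$\phi^1,\dots,\phi^k\in\cX$, with $1\leq k\leq C$ and $\|\phi^l\|_\mu\leq C$,
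such that $\Phi\rho=(\ip{\rho}{\phi^l})_{l\leq k}$ satisfies
\[
\mathcal A:=I+K+36L^2\Phi^*\Phi\geq cI\quad\text{on }\cY .
\]
\end{lemma}

\begin{proof}
Identify $\cH$ with $\bigoplus_iL^2(\mu^i)$ through $T_\mu$. Take $S$ from
Theorem~\ref{thm:rank} with $\delta=1/8$, $R=1$, and
$\delta_J\leq1/(6L\ell)$, enlarging it if it is trivial. The elements $s^l$ of
an orthonormal basis of $S$ are step functions that jump at quantiles of the
$\mu^i$. Define $(\phi^l)'$ by moving these jumps to empirical quantiles. By
\eqref{eq:bins}, $\|\phi^l\|_\mu\leq2\sqrt J$, and a sample of polynomial size
gives $\sum_l\|(\phi^l)'-s^l\|^2\leq(36L)^{-2}$ with probability at least
$3/4$.

It suffices to test $\mathcal A$ on real tuples $\rho_i=f_i'u_i-u_i'$ with
$u_i\in C_c^\infty(\R)$. These satisfy
$\int g\rho_i\dd\mu^i=\int g'u_i\dd\mu^i$, so only constants are orthogonal to
all of them. The same identity gives
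\[
\|\rho\|^2=\|u'\|^2+\sum_i\int f_i''u_i^2\dd\mu^i,
\qquad
\ip{\rho}{K\rho}=\sum_{i\neq j}\E[\partial_{ij}V(X)u_i(X_i)u_j(X_j)] .
\]
With $Q(u)=\E\ip{u(X)}{\nabla^2V(X)u(X)}$, we obtain
\begin{equation}\label{eq:bochner}
\ip{\rho}{(I+K)\rho}=\|u'\|^2+Q(u)+\sum_i\int\chi_i''u_i^2\dd\mu^i .
\end{equation}
The last sum equals $\sum_i\int\chi_i'(f_i'u_i^2-2u_iu_i')\dd\mu^i$. By
\eqref{eq:weighted}, its modulus is at most
$C\|\chi\|_\mu(\|u\|^2+\|u'\|^2)$.

Setting $w=0$ in \eqref{eq:rank} and linearizing gives $Q(d)\geq\|d\|^2/8$ on
the kernel of $P$. With $t_0=\|u-Pu\|$ and $t_1=\|Pu\|$, it follows that
\[
Q(u)\geq\tfrac18t_0^2-2Lt_0t_1-Lt_1^2\geq\tfrac1{16}\|u\|^2-18L^2t_1^2 .
\]
Since $(\Phi\rho)_l=\ip{u}{(\phi^l)'}$, we also have
\[
t_1^2\leq2|\Phi\rho|^2+2(36L)^{-2}\|u\|^2+\delta_J^2\ell^2\|u'\|^2 .
\]
Inserting these bounds into \eqref{eq:bochner} gives
\[
\ip{\rho}{\mathcal A\rho}\geq(\tfrac1{32}-C\|\chi\|_\mu)(\|u\|^2+\|u'\|^2).
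\]
The claim follows because $\|\rho\|^2\leq\|u'\|^2+L\|u\|^2$.
\end{proof}

\subsection{The reduced problem}

We can now solve \eqref{eq:mfvi} from a starting point of constant accuracy.
The minimizer need not be isolated or nondegenerate.

\begin{proposition}\label{prop:local}
There are $\vartheta=\vartheta(\beta,L)\in(0,1)$ and a randomized procedure
with the following property. Let $\mu$ be given by \eqref{eq:gibbs}, and
suppose that some minimizer $q^\star$ of \eqref{eq:mfvi} satisfies
$\cW(\mu,q^\star)+\|f-f^\star\|_\mu\leq\vartheta$. Given $\mu$ and
$\varepsilon\in(0,1)$, the procedure has cost polynomial in $m/\varepsilon$.
With probability at least $1/4$, it returns a product density $\widehat q$ with
$\cF(\widehat q)\leq\cF_\star+\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: a $k$-parameter family through $q^\star$.}
Put $\psi^\star=f-f^\star$ and $\rho^\star=\sE(\psi^\star)$, so that
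$q^\star=q_{\rho^\star}$. Stationarity and \eqref{eq:Bmeaning} give
$\psi^\star=\chi-\sB(\rho^\star)$. Hence
$\|\rho^\star\|+\|\chi\|_\mu\leq C\vartheta$, and Lemma~\ref{lem:coercive}
applies. Fix a constant $h\in(0,1]$ with $h\mathcal A\leq I$. For
$\theta\in\mathbb C^k$, define
\[
\psi_\theta(\rho)=\chi-\sB(\rho)+\Phi^*(\theta-36L^2\Phi\rho),
\qquad
\mathcal T_\theta(\rho)=(1-h)\rho+h\,\sE(\psi_\theta(\rho)).
\]
By Lemma~\ref{lem:holo}, this map is holomorphic and bounded in
$(\chi,\theta,\rho)$ on a ball of radius $c$. Cauchy's estimates give
\[
\|D\mathcal T_\theta(\rho)-(I-h\mathcal A)\|\leq C(\|\rho\|+|\theta|+\vartheta),
\qquad
\|\mathcal T_\theta(0)\|\leq C(|\theta|+\vartheta).
\]
Moreover, $\|I-h\mathcal A\|\leq1-3c_1$ for a constant $c_1>0$. Choose small
constants $\varrho$, $\varrho_1$, and $\vartheta$, in this order. For
$|\theta|_\infty\leq2\varrho_1$, the map $\mathcal T_\theta$ is then
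$(1-2c_1)$-Lipschitz on $\{\|\rho\|\leq\varrho\}$, and it sends this ball into
the ball of radius $(1-c_1)\varrho$.

Its fixed point $\rho(\theta)$ is a uniform limit of holomorphic iterates. So
$\psi(\theta)=\psi_\theta(\rho(\theta))$ is holomorphic, and it is real for
real $\theta$. For small $\vartheta$, the point
$\theta^\star=36L^2\Phi\rho^\star$ lies in the cube
$\Omega=[-\varrho_1,\varrho_1]^k$. Since $\mathcal T_{\theta^\star}$ fixes
$\rho^\star$, we have $\psi(\theta^\star)=\psi^\star$.

\emph{Step 2: the reduced objective.}
For real $\psi$ and $\rho=\sE(\psi)$, the difference $\cF(q_\rho)-\cF(\mu)$
equals
\begin{align*}
\mathcal J(\psi)={}&\sum_i\Big(\int\psi_i(1+\rho_i)\dd\mu^i
-\log\int e^{\psi_i}\dd\mu^i\Big)\\
&+\int\Big(V-\sum_if_i\Big)\Big(\prod_i(1+\rho_i)-1\Big)\dd\mu .
\end{align*}
This formula is holomorphic for $\|\psi\|_\mu<c$. It is bounded there by $Cm$,
since $\Var_\mu(V-\sum_if_i)\leq Cm$ by \eqref{eq:moment} and \eqref{eq:fi}.
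We take the constants in Step~1 so small that every $\psi_\theta(\rho)$ lies
in half of this ball. By Cauchy's estimates,
$\mathcal R(\theta)=\mathcal J(\psi(\theta))$ has derivatives of order $k$
bounded by $Cm$ on $\Omega$. Because $q^\star$ is a global minimizer,
\[
\min_\Omega\mathcal R=\mathcal R(\theta^\star)=\cF_\star-\cF(\mu).
\]

\emph{Step 3: evaluation.}
For $\theta\in\Omega$, start at $\rho_0=0$ and iterate
$\rho_{n+1}=(1-h)\rho_n+h\sE(\widehat\psi_n)$, where $\widehat\psi_n$ is an
estimate of $\psi_\theta(\rho_n)$. By \eqref{eq:Bmeaning},
\[
f-\psi_\theta(\rho_n)=\barV(\cdot,q_{\rho_n})-\Phi^*(\theta-36L^2\Phi\rho_n).
\]
Estimate the first term by \eqref{eq:gibbs}. Estimate $\Phi\rho_n$ by sample
means under $q_{\rho_n}$ and $\mu$. Each marginal of $q_{\rho_n}$ is a mixture
of $n+1$ densities covered by Lemma~\ref{lem:sample}, so it can be sampled. Its
variance is at most $C$ because $\|\rho_n\|\leq1$.

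By Lemma~\ref{lem:batch}, a cost polynomial in $m/\eta$ gives
$\|\widehat\psi_n-\psi_\theta(\rho_n)\|_\mu\leq\eta$ with probability at least
$1-\eta$. For small $\eta$, on these events the iterates remain in the ball of
radius $\varrho$, and
\[
\|\rho_{n+1}-\rho(\theta)\|\leq(1-2c_1)\|\rho_n-\rho(\theta)\|+C\eta .
\]
After $C\log(1/\eta)$ steps, $\|\widehat\psi_n-\psi(\theta)\|_\mu\leq C\eta$,
and so $|\mathcal J(\widehat\psi_n)-\mathcal R(\theta)|\leq Cm\eta$.
Lemma~\ref{lem:sample} estimates $\mathcal J(\widehat\psi_n)$.

\emph{Step 4: minimization.}
Divide $\Omega$ into at most $Cm/\varepsilon$ cubes of side at most
$c(\varepsilon/m)^{1/k}$. On each cube, interpolate on a tensor grid of $k^k$
equally spaced points, using values of $\mathcal R$ with error at most
$c\varepsilon$. The interpolation operator reproduces polynomials of degree
below $k$, and its norm depends only on $k$. By Taylor's theorem, the
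interpolants are within $\varepsilon/8$ of $\mathcal R$.

Whether such a polynomial falls below a given level on a given box is decidable
in a number of operations depending only on $k$ \cite{Re}. Bisection on the
level and on the box therefore minimizes each interpolant to accuracy
$\varepsilon/4$ in $C\log(2m/\varepsilon)$ operations. The best point
$\widehat\theta$ satisfies
$\mathcal R(\widehat\theta)\leq\min_\Omega\mathcal R+\varepsilon/2$. Run Step~3
at $\widehat\theta$, and return the product law with potentials
$f-\widehat\psi_n$. With $\eta=c(\varepsilon/m)^2$, all estimates succeed
together with probability at least $1/2$.
\end{proof}

\section{Main complexity bounds}\label{sec:main}

We first approximate the entire stationary set, including its unstable points.

\begin{theorem}\label{thm:list}
Let Assumption~\ref{ass} hold, with the normalization of
Section~\ref{sec:setting}, and let $\varepsilon\in(0,1)$.
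\begin{enumerate}
\item[(i)] A randomized procedure of cost polynomial in $m/\varepsilon$ returns
a law $\mu$ of the form \eqref{eq:gibbs} such that, for every stationary
$q^\star$,
\[
\mathbb P\big(\cW(\mu,q^\star)+\|f-f^\star\|_\mu\leq\varepsilon\big)
\geq(\varepsilon/2)^C .
\]
\item[(ii)] The stationary laws are covered by $(2/\varepsilon)^C$ balls of
$\cW$-radius $\varepsilon$. The centers of such a cover can be computed with
probability at least $9/10$ in $m^{c_0}(2/\varepsilon)^C$ operations.
\end{enumerate}
Here $C$ depends only on $(\beta,L)$, and $c_0$ is absolute.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with $\lambda=0$ to reach accuracy $r_0$. Apply
Proposition~\ref{prop:half} with $r=r_0,r_0/2,\dots$, a total of
$n=\lceil\log_2(C_1r_0/\varepsilon)\rceil$ times. Finish with a Gibbs update.
This procedure does not depend on $q^\star$, and for each $q^\star$ it succeeds
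with probability at least $(3/4)^2p_0^n$. This proves (i).

Let $\pi$ be the lower bound in (i) at accuracy $\varepsilon/3$. Stationary
laws at mutual distance greater than $2\varepsilon/3$ have disjoint success
events, so there are at most $1/\pi$ of them. Fix a maximal such family. With
probability at least $9/10$, a batch of $\lceil\pi^{-1}\log(10/\pi)\rceil$
independent runs comes within $\varepsilon/3$ of each member. The outputs are
then the centers of the required cover.
\end{proof}

Combining part (i) with the local method gives the main result, which we state
in the original units.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. For every
$(\alpha,\beta,L)$ there is a randomized algorithm that, given
$\varepsilon\in(0,1)$ and oracle access to a potential satisfying
Assumption~\ref{ass} in any dimension $m$, returns a product density
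$\widehat q$ such that
\[
\KL(\widehat q\|p)\leq\inf_{q=q^1\otimes\cdots\otimes q^m}\KL(q\|p)+\varepsilon
\]
with probability at least $9/10$. The number of operations is at most
\[
C(\beta,L/\alpha)\Big[(m/\varepsilon)^{c_0}
+m\log\big(2+|\nabla V(0)|/\sqrt\alpha\big)\Big].
\]
The output is given by explicit marginal potentials and can be sampled exactly
at polynomial expected cost.
\end{theorem}

\begin{proof}
The logarithmic term pays for the normalization. Fix a minimizer $q^\star$.
Apply Theorem~\ref{thm:list}(i) at the constant accuracy $\vartheta$, followed
by Proposition~\ref{prop:local} at accuracy $\varepsilon/2$. This run has cost
polynomial in $m/\varepsilon$. It is $\varepsilon/2$-optimal with probability
at least $(\vartheta/2)^C/4$, which depends on neither $m$ nor $\varepsilon$.
Among $C$ independent runs, at least one therefore succeeds with probability
at least $19/20$.

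By Lemma~\ref{lem:sample} and Remark~\ref{rem:budget}, the objectives of all
retained outputs can be estimated within $\varepsilon/4$, up to a common
constant, with probability at least $19/20$. Return the output with the
smallest estimate.
\end{proof}

\section{Why the constant must be exponential}\label{sec:lower}

A stiff coupling shrinks the MFVI marginals to width $L^{-1/2}$. A product law
can then fit inside a well of radius comparable to $\sqrt\beta$ in about
$\beta L$ dimensions, where such a well is hard to locate.

\begin{proposition}\label{prop:lower}
There are absolute constants $c_2,L_0>0$ with the following property. Let
$\alpha=1$, $\beta>0$, and $L\geq L_0$, and let $n$ be an integer with
$1\leq n\leq\min\{m/2,c_2\beta L\}$. Suppose that a randomized algorithm makes
at most $Q$ oracle calls and, for every $V$ satisfying Assumption~\ref{ass},
returns with probability at least $1/2$ a product law $q$ with
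$\cF(q)\leq\cF_\star+c_2\beta$. Then $Q\geq2^{n-1}-1$.
\end{proposition}

\begin{proof}
Write $x=(y,z,x')\in\R^n\times\R^n\times\R^{m-2n}$. Let
$\varphi:\R^n\to[0,1]$ be a fixed smooth function of $|y|^2$ that equals one
for $|y|\leq1/2$ and zero for $|y|\geq1$. For $|\theta|\leq4r$, put
\[
V^0(x)=|x|^2+\tfrac L8|y-z|^2,
\qquad
V_\theta(x)=V^0(x)-256r^2\varphi((y-\theta)/r).
\]
The perturbation has gradient at most $C_0r$ and Hessian norm at most $C_0$,
with $C_0$ absolute. Take $r=\sqrt\beta/C_0$ and $L_0=4+2C_0$. Since
$2t^2-2\sqrt\beta\,t\geq t^2-\beta$, each $V_\theta$ satisfies
Assumption~\ref{ass}.

Consider the objective $\int V\dd q+\int q\log q$, which differs from $\cF$ by
a constant. For $V^0$, its minimum $e_0$ over product laws is attained at a
centered Gaussian whose $y$-variances are at most $4/L$. If $n\leq Lr^2/64$,
this law gives mass at least $3/4$ to $\{|y|\leq r/2\}$. Its translate by
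$(\theta,\theta,0)$ has $V_\theta$-objective at most $e_0+32r^2-192r^2$. On the
other hand, every product law $q$ has $V_\theta$-objective at least
$e_0-256r^2q(|y-\theta|<r)$. Hence each $16r^2$-optimal law gives mass greater
than $1/2$ to $\{|y-\theta|<r\}$.

By volume comparison, we can choose $2^n$ values of $\theta$ for which these
sets are disjoint. Fix the randomness of the algorithm and run it on $V^0$. Its
queries meet at most $Q$ of the sets. For every other $\theta$, the run on
$V_\theta$ is identical, and its output is correct for at most one such
$\theta$. Averaging gives $(Q+1)2^{-n}\geq1/2$.
\end{proof}

In contrast with Theorem~\ref{thm:main}, the exponent in
Theorem~\ref{thm:list}(ii) has to depend on the defect.

\begin{remark}
Let $\omega(t)=2\pi\gamma((-\infty,t])$, which is a uniform angle under
$\gamma$. On $\R^{2n}$, consider
\[
V(x)=\tfrac12|x|^2-3\sum_{j=1}^n\cos\big(\omega(x_{2j-1})-\omega(x_{2j})\big).
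\]
Here $\alpha=1/2$, $L=O(1)$, and $\beta=O(n)$. The objective splits over the
pairs, and each part is invariant under a common rotation of its two angles.
Giving both angles the density $1+t\cos\omega$ changes that part by
$-t^2/4+o(t^2)$. A minimizer therefore has nonzero first Fourier coefficients.
These coefficients are Lipschitz in $\cW$, and they trace out an
$n$-dimensional torus under the rotations. Covering the minimizers thus
requires at least of order $\varepsilon^{-n}$ balls.
\end{remark}

\section{Discussion}\label{sec:discussion}

A finite curvature defect suffices for global MFVI in polynomial time, even
though it does not suffice for minimizing $V$. The reason is that averaging
over a product law confines the relevant nonconvexity to boundedly many
directions.

These are complexity results in a real-arithmetic model, and we do not propose
the algorithm for practical use. The constant produced by the proof is an
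iterated exponential of $(\beta,L/\alpha)$, while the lower bound is a single
exponential. We do not know whether a prefactor $\exp(O(\beta L/\alpha))$,
times a polynomial in $L/\alpha$, is attainable. The theorem gives no
polynomial bound when $\beta$ grows linearly with $m$, and
Proposition~\ref{prop:lower} shows that none exists in that generality.
Finally, the proof uses the order structure of scalar marginals, so
multidimensional blocks would need another argument.

\appendix

\section{Sampling and implementation details}\label{app}

The first lemma controls the batch error uniformly on the real line.

\begin{lemma}\label{lem:batch}
Let $\nu$ be a product law with total variance at most $Cm$, let $a\in\R^m$,
and let $\eta\in(0,1)$. For $B$ polynomial in $m/\eta$, with probability at
least $1-\eta$ the potentials \eqref{eq:gibbs} satisfy
\[
|f_i'(x)-\barV_i'(x,\nu)|\leq\eta(1+|x-a_i|)\qquad\text{for all }i\text{ and }x .
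\]
\end{lemma}

\begin{proof}
Call the difference $e_i(x)$. It is bounded, uniformly in $i$ and $x$, by
$LB^{-1}\sum_b\int|z^b-z|\,\nu(\dd z)$, whose mean is at most $C\sqrt m$. By
Markov's inequality, the claim holds for $|x-a_i|\geq C\sqrt m/\eta^2$ with
probability at least $1-\eta/2$. On the remaining intervals, $e_i$ is
$2L$-Lipschitz and $\E e_i(x)^2\leq Cm/B$. Apply Chebyshev's inequality and a
union bound on grids of mesh $\eta/(4L)$.
\end{proof}

The second lemma covers every marginal density used by the algorithms.

\begin{lemma}\label{lem:sample}
Let $q^i\propto e^{-g_i}$, where $g_i=v_i+\phi_i$ with $v_i\in\cC$ and $\phi_i$
$C$-Lipschitz, and suppose that $\int|x|^2\dd q\leq Cm$. Given evaluations of
$v_i,v_i',\phi_i$, the product law $q$ can be sampled exactly at expected cost
polynomial in $m$. The quantity $\int V\dd q+\int q\log q$ can be estimated
within $\eta$, with probability at least $1-\eta$, at cost polynomial in
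$m/\eta$.
\end{lemma}

\begin{proof}
Bisection on $\{|x|\leq|v_i'(0)|+\sqrt\beta+1\}$ finds $b_i$ with
$|v_i'(b_i)|\leq1$. This point is within $1+\sqrt\beta$ of a minimizer of
$v_i$. Normalize $g_i(b_i)=0$. By \eqref{eq:growth},
\[
\tfrac18|x-b_i|^2-C\leq g_i(x)\leq C(1+|x-b_i|^2).
\]
Rejection sampling from $\mathcal N(b_i,4)$ therefore has acceptance
probability at least $c$, and this probability is a known multiple of
$\int e^{-g_i}$. In the identity
\[
\int V\dd q+\int q\log q=\int\Big(V-\sum_ig_i\Big)\dd q-\sum_i\log\int e^{-g_i},
\]
the first integrand on the right has variance at most $Cm^2$. Sample means and
acceptance frequencies give the estimate.
\end{proof}

The third lemma completes the proof of Theorem~\ref{thm:rank}. Its constants
may also depend on $\delta,R,J$.

\begin{lemma}\label{lem:matrix}
The operator $A$ in \eqref{eq:A} can be approximated within any fixed
operator-norm error, with probability at least $3/4$, at cost polynomial in
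$m$.
\end{lemma}

\begin{proof}
Gaussian integration by parts shows that $H_x(\zeta)$ is the symmetric part of
\[
s^{-2}\,\E_\xi\big[(G_x(\zeta+\xi)-G_x(\zeta))\xi^{\mathsf T}\big].
\]
In Frobenius norm, this matrix is $C\sqrt m$-Lipschitz in $x$, and the
integrand has mean square at most $Cm^2$. We make three replacements, each with
a parameter $n$.

First, replace $X=T_\mu(Z)$ by $\widehat T(Z)$, where $\widehat T$ is a sorted
sample whose size $n$ is a multiple of $J$. Only the interval containing each
$Z_i$ then needs to be drawn. Second, replace $\Theta_x(v)$ by $n$ Euler steps,
which has error at most $C(|f'(x)|+|v|)/n$. Third, replace $\E_\xi$ by a mean
of $n$ samples.

By \eqref{eq:FG}, the mean error in $H_X(\zeta)$ is at most $Cmn^{-1/4}$. The
same holds for $M_X(\zeta)$, because the positive part is $1$-Lipschitz in
Frobenius norm. The map $d\mapsto d(Z)$ has norm at most $\sqrt J$, and
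$\|M_X(\zeta)\|_{\mathrm F}\leq C$ by \eqref{eq:trace}. Averaging over $n$
draws of $(Z,\zeta)$ therefore estimates $A$ with mean error at most
$Cmn^{-1/4}$. Take $n=Cm^4$ and apply Markov's inequality.
\end{proof}

Finally, unsuccessful runs do not affect the cost.

\begin{remark}\label{rem:budget}
Each rejection sampler is stopped after a number of trials logarithmic in the
total number of calls. The added failure probability can be made arbitrarily
small and is absorbed into the stated bounds. A run is discarded if it exceeds
its operation budget. It is also discarded if one of its computed laws violates
the Lipschitz bound in Lemma~\ref{lem:sample} or has $|b|>C\sqrt m$. For large
enough constants, a successful run is never discarded, and every retained
output satisfies the hypotheses of that lemma.
\end{remark}

\end{document}
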